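# How Many Covariates Can the Lasso-OLS Hybrid Screen? A Sharp Worst-Case Limit for Balanced Clustered RCTs Under Leave-One-Out Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Schochet (2020) selects covariates for a clustered randomized trial with a lasso that includes the treatment indicator and is tuned by leave-one-out cross-validation. The average treatment effect (ATE) is then estimated by least squares, a step that was studied only by simulation. This article determines how many candidate covariates the procedure tolerates. We consider $m$ equally weighted clusters, half of them treated, with $v$ cluster-level covariates and an exactly minimized cross-validation criterion. Suppose that leverages are $O(v/m)$ and a Lindeberg condition holds. If $v=o(\sqrt m)$, the procedure is asymptotically valid without sparsity or eigenvalue conditions. This range cannot be extended, even when the treatment affects no one and the covariates are orthogonal. For $v=o(m)$, we construct such trials in which the Type 1 error exceeds its nominal level if $v$ is of order $\sqrt m$, and tends to one if $v/\sqrt m\to\infty$. If $v$ is a small fixed fraction of $m$, the ATE estimator can be inconsistent. Without the leverage condition, a large fixed number of nearly collinear covariates can bring the Type 1 error arbitrarily close to one.

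## 1. Introduction

Covariate adjustment can substantially improve the precision of a clustered randomized controlled trial (RCT), but the best covariates may not be known at the design stage. Schochet [1] proposes that investigators register a selection algorithm. His Lasso-OLS hybrid runs the lasso [2] on cluster averages, with the treatment indicator among the regressors and the penalty chosen by leave-one-out cross-validation (CV). The ATE is then estimated by ordinary least squares (OLS) on the selected covariates, as in [3]. Standard errors treat those covariates as fixed in advance.

The theory in [1] covers the first stage, for a fixed number of covariates. Growth in the number of covariates and the distribution of the second stage estimator are both left open. One case appears to be safe. Under the *strong null* hypothesis of no effect on any unit, outcomes do not depend on the assignment, and Schochet remarks that the selected covariates do not vary across assignments either. That is correct as long as the treatment indicator stays out of the lasso fits. But a chance difference between the two research groups can bring it in.

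This article shows that the resulting dependence can invalidate the test, and finds the number of covariates at which this first happens. We work with equal allocation, equal weights, and cluster-level covariates. Let $\ell$ be the largest leverage of the covariate matrix, which is always at least $v/m$. Under a Lindeberg condition, the hybrid is valid whenever $v\ell\to0$ (Theorem 1). For $\ell=O(v/m)$, this means $v=o(\sqrt m)$. Our main result is a family of trials, satisfying the strong null and having orthogonal covariates, which shows that this rate is necessary (Theorem 2). A second family has fixed $v$, nearly collinear covariates, and one cluster of high leverage. There the registered algorithm produces $t$-statistics of order $\sqrt v$, the largest order available to an analyst who searches all models for significance (Theorem 3).

These results relate to two literatures. The first gives sufficient conditions for valid adjustment with many covariates. Bloniarz et al. [4] and Van Lancker et al. [5] justify lasso-based adjustment without sample splitting under sparsity conditions, and Wager et al. [6] weaken such requirements by cross-estimation. Kakehi [7] proves design-based stability of lasso predictions without sparsity and also treats cross-validated penalties. Stability of predictions need not carry over to an OLS refit, which is discontinuous in the data. Lei and Ding [8] use leverage conditions like ours for a pre-specified covariate set. Theorem 1 covers the refit after leave-one-out tuning.

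The second literature documents failures of inference after selection [9]. For RCTs, Stephens et al. [10] find inflated Type 1 errors in small-sample simulations. Berk et al. [11] and Lu and Ding [12] study analysts who choose a model in order to obtain significance. The earlier idea closest to ours is Tibshirani's [13] observation that the jumps of a refitted lasso contribute extra "search" degrees of freedom. Our constructions concentrate many jumps at one penalty value and make CV choose that value. To our knowledge, they give the first lower bounds for the cross-validated hybrid under the strong null.

Section 2 defines the procedure. Section 3 gives the validity result, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the appendices.

## 2. Design-Based Framework and the Hybrid Estimator

Potential outcomes and covariates are fixed, and all probabilities refer to the random assignment. Limits are taken along sequences of finite populations with $m\to\infty$. We assume throughout:

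**(C1)** The number of clusters, $m$, is even, and a uniformly random half is treated. Cluster $j$ has mean potential outcomes $Y_j(1)$ and $Y_j(0)$, which do not depend on the assignments of other clusters.

**(C2)** Clusters have equal sizes and weights. The covariates $\mathbf x_1,\dots,\mathbf x_v\in\mathbb R^m$, $v\ge1$, are measured at the cluster level. Together with the constant vector $\mathbf 1$, they are linearly independent.

Under (C2), regressions on individual data and on cluster averages give the same estimates. Let $z_j=1$ for treatment clusters and $z_j=-1$ for control clusters. Let $y_j$ be the observed cluster mean, and let $\tau=m^{-1}\sum_j\{Y_j(1)-Y_j(0)\}$ be the ATE.

The first stage minimizes

$$\frac12\sum_{j=1}^m\Big(y_j-\beta_0-\beta z_j-\sum_{q=1}^v x_{qj}\gamma_q\Big)^2+\lambda\Big(\omega|\beta|+\sum_{q=1}^v\sigma_q|\gamma_q|\Big),\tag{1}$$

where $\sigma_q$ is the full-sample standard deviation of covariate $q$, with divisor $m$. Up to a rescaling of $\lambda$, this is equation (5) of [1] when $\omega=2$. Standardizing the treatment indicator gives $\omega=1$, and forcing it into the model gives $\omega=0$. Our results hold for every fixed $\omega\in[0,2]$.

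*Fold* $j$ minimizes (1) with the $j$th squared term deleted, so the intercept is refitted and the $\sigma_q$ are unchanged. Let $e_j(\lambda)$ be its prediction error for cluster $j$. The penalty $\hat\lambda$ is any minimizer of $CV(\lambda)=\sum_je_j(\lambda)^2$ over $\lambda\ge0$. The selected set, $\hat S$, contains the covariates with $\gamma_q\neq0$ in the full-sample fit at $\hat\lambda$.

For a covariate set $S$, let $\mathbf P_S$ be the projection onto the span of $\mathbf 1$ and those covariates. Let $RSS_S$ be the residual sum of squares when $\mathbf y$ is regressed on these vectors and $\mathbf z$, and put $D_S=\mathbf z'(\mathbf I-\mathbf P_S)\mathbf y$. The ATE estimator and the design-based variance estimator in equation (4) of [1] are

$$\hat\tau_S=\frac{2D_S}{\mathbf z'(\mathbf I-\mathbf P_S)\mathbf z},\qquad SE_S^2=\frac{4\,RSS_S}{(m-|S|-2)\,\mathbf z'(\mathbf I-\mathbf P_S)\mathbf z}.\tag{2}$$

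The two-sided test refers $t_S=\hat\tau_S/SE_S$ to the $t$-distribution with $m-|S|-2$ degrees of freedom. From (2),

$$|\hat\tau_S|\ge\frac{2|D_S|}{m},\qquad |t_S|\ge\sqrt{\frac{m-v-2}{m}}\;\frac{|D_S|}{\|\mathbf y\|}.\tag{3}$$

The hybrid uses $S=\hat S$. It may be defined arbitrarily when a required regression is singular, an event whose probability vanishes in all of our results.

## 3. Validity of the Hybrid

Let $F$ denote the full covariate set, and write $\mathbf P=\mathbf P_F$, $\ell=\max_jP_{jj}$, and $R^2=\|\mathbf P\mathbf z\|^2/m$. Define the residualized mean potential outcomes and the centered half-effects by

$$\mathbf r=\tfrac12(\mathbf I-\mathbf P)\{\mathbf Y(1)+\mathbf Y(0)\},\qquad \boldsymbol\eta=\tfrac12\{\mathbf Y(1)-\mathbf Y(0)-\tau\mathbf 1\}.$$

**Theorem 1.** Assume (C1) and (C2).

(a) Suppose the regression on $\mathbf 1$, $\mathbf z$, and all covariates has full rank and maximum leverage $H\le1/2$. Then

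$$|\hat\tau_{\hat S}-\hat\tau_F|\le\sqrt{6HmR^2}\;SE_F,$$

$$\frac{(1-R^2)(m-v-2)}{m-2}\,SE_F^2\le SE_{\hat S}^2\le\frac{SE_F^2}{(1-H)^2}.$$

(b) Suppose that

**(C3)** $v\ell\to0$, and

**(C4)** $\mathbf r\ne\mathbf 0$ and $\max_j|r_j|/\|\mathbf r\|\to0$.

Then

$$\frac{\hat\tau_{\hat S}-\tau}{SE_{\hat S}}=\frac{\mathbf z'\mathbf r}{\sqrt{\|\mathbf r\|^2+\|\boldsymbol\eta\|^2}}+o_p(1),\qquad\frac{\mathbf z'\mathbf r}{\|\mathbf r\|}\xrightarrow{d}N(0,1).$$

Confidence intervals therefore have at least nominal asymptotic coverage.

(c) If the potential outcomes lie in $[-1,1]$ and $\ell\le1/14$, then $\hat\tau_{\hat S}-\tau=O_p\{m^{-1/2}(1+\sqrt{v\ell})\}$.

*Remark 1.* No sparsity, eigenvalue, or irrepresentability condition is used. The bound in (a) holds for each assignment and can be computed from the data.

*Remark 2.* If $\ell=O(v/m)$, then (C3) reduces to $v=o(\sqrt m)$, and the rate in (c) becomes $m^{-1/2}+v/m$. We show next that neither can be improved.

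## 4. Lower Bounds Under the Strong Null

### 4.1. Orthogonal covariates

Call a population *regular* if it has the following properties:

- The strong null holds.
- The outcomes lie in $\{-1,0,1\}$, with mean zero and variance at least $1/8$.
- The covariates take values in $\{-1,0,1\}$ and are centered and mutually orthogonal.
- The maximum leverage satisfies $\ell\le3v/m$.

**Theorem 2.** Assume (C1) and (C2), and let $v=v_m$ be given.

(a) Suppose $\liminf v/\sqrt m>0$ and $v=o(m)$. For each $\alpha\in(0,1)$, there are regular populations along which the Type 1 error of the hybrid's level-$\alpha$ test has limit inferior greater than $\alpha$.

(b) Suppose $v/\sqrt m\to\infty$ and $v=o(m)$. There are regular populations along which $|t_{\hat S}|\to\infty$ in probability, so the Type 1 error tends to one.

(c) For each $\epsilon>0$ there is $c>0$ such that, if $\sqrt m\le v\le cm$, there are regular populations with

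$$\liminf_{m\to\infty}\Pr\big(|\hat\tau_{\hat S}|\ge cv/m\ \text{ and }\ |t_{\hat S}|\ge cv/\sqrt m\big)\ge1-\epsilon.$$

The populations in (a) and (b) satisfy (C4). In them, $t_S\xrightarrow{d}N(0,1)$ for every sequence of pre-specified sets $S$.

Theorems 1(b) and 2(a) together give the following.

**Corollary 1.** Assume (C1) and (C2). Suppose $v=o(m)$ and $v/\sqrt m$ has a limit in $[0,\infty]$. The hybrid's test has asymptotic level at most $\alpha$ along all population sequences with $\tau=0$, $\ell=O(v/m)$, and (C4) if and only if that limit is zero.

To construct the populations, fix $\kappa\in(0,1/8]$ and form $v$ disjoint *sites* of $n=2\lfloor m/(2v)\rfloor$ clusters. We assume $n\ge16/\kappa^2$, so that $m/(2v)\le n\le m/v$. Each cluster in a site has a baseline characteristic $x_j=\pm1$, with each value taken by half of the site. Covariate $g$ equals $x_j$ in site $g$ and zero elsewhere. Thus the candidates are the interactions of one binary characteristic with the site indicators.

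Outcomes within sites are $y_j=x_ju_j$, and all other outcomes are zero. Let $K_g=\sum_{j\in g}u_j$, which is the inner product of covariate $g$ with $\mathbf y$. Choose an odd integer $k$ with $\kappa\sqrt n/2\le k\le\kappa\sqrt n$, and put $h=(k+1)/2$. A *batch* consists of the $3h$ sites in Table 1.

**Table 1.** Sites in one batch.

| Type | Number of sites | Values of $u_j$ | Site sum $K_g$ |
|---|---|---|---|
| Noisy | $h$ | All equal to $\pm1$ | One site each with $0,2,\dots,k-1$ |
| Tied | $h$ | $k$ ones, otherwise zero | $k$ |
| Strong | $h$ | $3k$ ones, otherwise zero | $3k$ |

We use $2B$ batches, where $B=\lfloor v/(6h)\rfloor$, and set $u_j=0$ in any remaining sites. The last $B$ batches copy the first $B$ with the signs of $x_j$ reversed, so the outcomes sum to zero.

The failure arises in three steps. The strong sites pull the cross-validated penalty down, and the noisy sites stop it at the value where all tied sites enter the lasso. Next, a chance treatment coefficient of order $m^{-1/2}$ breaks the tie, in favor of covariates whose imbalance opposes the observed difference in means. Finally, OLS gives these covariates their full coefficients, although their lasso coefficients are negligible. On average, each moves the ATE estimate by an amount of order $1/m$, and these shifts accumulate.

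*Remark 3.* In (a) and (b), deleting the treatment indicator from (1) makes $\hat S$ nonrandom and restores the nominal level. A randomization test based on $D_{\hat S}$ that holds $\hat S$ fixed does not repair (b). By Chebyshev's inequality its $p$-value is at most $2m/D_{\hat S}^2$, which the proof shows tends to zero. Repeating the selection for every permuted assignment gives an exact test of the strong null, as it does for any statistic.

*Remark 4.* The working model in these populations is not sparse. It has many very small coefficients. Theorem 2 is therefore consistent with the sparsity-based results in [4,5].

### 4.2. A fixed number of covariates

The preceding example selects many covariates. If leverage is unrestricted, a bounded number suffices.

**Theorem 3.** Assume (C1) and (C2). For each $\epsilon>0$ there are $c>0$ and $v_0$ with the following property. For every fixed $v\ge v_0$, there are populations satisfying the strong null, with binary outcomes, $|x_{qj}|\le2$, and $\sigma_q\to1$, such that

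$$\liminf_{m\to\infty}\Pr\big(|t_{\hat S}|\ge c\sqrt v\big)\ge1-\epsilon.$$

In these populations the covariates are nearly collinear, and one cluster has leverage tending to one.

*Remark 5.* No selection rule attains a larger order. Let $W$ be the squared length of the projection of $\mathbf z$ onto the span of $\mathbf 1$, $\mathbf y$, and all covariates. Under the strong null, $EW\le(v+1)m/(m-1)$. The squared partial correlation of $\mathbf y$ and $\mathbf z$, given any $S$, is at most $W/(m-W)$. Hence $\max_St_S^2\le mW/(m-2W)$ whenever $2W<m$.

*Remark 6.* The example violates the assumption in [1] that the covariates have a positive definite limiting covariance matrix. It shows that validity for fixed $v$ is not uniform over bounded covariates.

## 5. Conclusions

For balanced trials with leverages of order $v/m$ and a Lindeberg condition, the leave-one-out Lasso-OLS hybrid is valid when $v=o(\sqrt m)$. Beyond that range it can fail, even under the strong null. Within it, the hybrid agrees to first order with adjustment for all candidate covariates. A guarantee for larger $v$ requires further assumptions on the population or a change in the procedure.

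Our lower bounds concern the worst case, and we do not claim that such failures are common. They rely on exact ties, and Theorem 2 also uses sites with very different outcome variances. They apply to CV as defined in Section 2. A coarse penalty grid, or rescaling of the covariates within each fold, might escape these particular examples. Extending the validity result to unequal weights and individual-level covariates is a topic for further work.

## Appendix A. Proof of Theorem 1

We first collect the facts used in all three proofs.

**Lemma A.1.** Under (C1) and (C2):

(i) $\operatorname{Cov}(\mathbf z)=\frac m{m-1}(\mathbf I-\mathbf 1\mathbf 1'/m)\preceq2\mathbf I$, and $E(mR^2)=vm/(m-1)$.

(ii) If $\mathbf 1'\mathbf a=0$ and $\max_j|a_j|/\|\mathbf a\|\to0$, then $\mathbf z'\mathbf a/\|\mathbf a\|\xrightarrow{d}N(0,1)$.

(iii) The probability of any event is at most $m+1$ times its probability when the $z_j$ are independent fair signs.

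(iv) If $\ell\le1/14$, then $\Pr(R^2\le1/2)\to1$, and $H\le7\ell$ on this event.

*Proof.* Part (i) is a direct calculation, and (ii) is Hájek's finite population central limit theorem [14]. Part (iii) holds because independent signs sum to zero with probability at least $1/(m+1)$.

For (iv), take independent signs and an independent standard normal vector $\mathbf g$. Then

$$Ee^{\mathbf z'\mathbf P\mathbf z/4}=Ee^{\mathbf g'\mathbf P\mathbf z/\sqrt2}\le Ee^{\|\mathbf P\mathbf g\|^2/4}=2^{(v+1)/2}.$$

Since $v+1\le m\ell$, part (iii) gives $\Pr(R^2>1/2)\le(m+1)e^{-m/8}2^{m/28}\to0$. Adding $\mathbf z$ to the regression raises leverage $j$ by $\{z_j-(\mathbf P\mathbf z)_j\}^2/\{m(1-R^2)\}$. Because $(\mathbf P\mathbf z)_j^2\le\ell mR^2$ and $\ell\ge1/m$, this is at most $6\ell$ when $R^2\le1/2$. ∎

The next lemma is standard. Its second part is the leave-one-out lemma of Craven and Wahba [15].

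**Lemma A.2.** Let $L(\lambda)$ be the residual sum of squares of the full-sample lasso fit.

(i) $L$ is nondecreasing, and $L(\lambda)\le CV(\lambda)$.

(ii) The solution for fold $j$ also minimizes (1) on the full sample when $y_j$ is replaced by $y_j-e_j(\lambda)$.

*Proof.* Monotonicity follows by comparing the optimality inequalities at two penalties. The full fit minimizes (1), and the fold fit minimizes (1) without term $j$. Adding these two optimality inequalities shows that the squared full-sample residual at $j$ is at most $e_j^2$. For (ii), the restored term is nonnegative and vanishes at the fold solution. ∎

**Proof of part (a).** The refit has residual sum of squares at most $L(\hat\lambda)$. At $\lambda=0$, each $e_j$ is the OLS residual divided by one minus its leverage. Therefore

$$RSS_F\le RSS_{\hat S}\le L(\hat\lambda)\le CV(\hat\lambda)\le CV(0)\le(1-H)^{-2}RSS_F.\tag{A.1}$$

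The bounds on $SE_{\hat S}$ follow from (A.1) and (2).

Let $\mathbf d$ be the vector of OLS fitted values for $F$ minus that for $\hat S$. Then $\mathbf z'\mathbf d=0$ and $\|\mathbf d\|^2=RSS_{\hat S}-RSS_F\le6H\,RSS_F$. With $b=(\hat\tau_F-\hat\tau_{\hat S})/2$, we have $\mathbf d=b(\mathbf I-\mathbf P)\mathbf z+\mathbf P\mathbf d$. Orthogonality to $\mathbf z$ gives $|b|m(1-R^2)\le\sqrt m\,R\,\|\mathbf P\mathbf d\|$. Hence

$$R^2\|\mathbf d\|^2\ge R^2b^2m(1-R^2)+b^2m(1-R^2)^2=b^2m(1-R^2).$$

By (2), $4b^2\le6HR^2(m-v-2)SE_F^2$, which proves (a).

**Proof of parts (b) and (c).** Let $\boldsymbol\nu$ have entries $\eta_jz_j$, and put $V^2=\|\mathbf r\|^2+\|\boldsymbol\eta\|^2$. Since $\mathbf z'\boldsymbol\nu=0$,

$$\hat\tau_F-\tau=\frac{2Q}{m(1-R^2)},\qquad Q=\mathbf z'\mathbf r-\mathbf z'\mathbf P\boldsymbol\nu.$$

Lemma A.1(i) gives $\|\mathbf P\mathbf z\|^2=O_p(v)$ and $E\|\mathbf P\boldsymbol\nu\|^2\le2\ell\|\boldsymbol\eta\|^2$. Thus $Q=\mathbf z'\mathbf r+O_p(\sqrt{v\ell}\,V)$. For bounded outcomes, $V=O(\sqrt m)$ and $SE_F=O_p(m^{-1/2})$. Part (c) now follows from (a) and Lemma A.1(iv).

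Under (C3), $R^2=o_p(1)$ and $v=o(m)$. Also

$$RSS_F=V^2+2\mathbf r'\boldsymbol\nu-\|\mathbf P\boldsymbol\nu\|^2-\frac{Q^2}{m(1-R^2)}=V^2\{1+o_p(1)\},$$

because $E(\mathbf r'\boldsymbol\nu)^2\le2\max_jr_j^2\,\|\boldsymbol\eta\|^2=o(V^4)$ by (C4). This proves the expansion in (b) for the set $F$. Part (a) transfers it to $\hat S$, since $HmR^2=O_p(v\ell)$. Normality follows from Lemma A.1(ii). ∎

## Appendix B. Proof of Theorem 2

Consider the population of Section 4.1, with $v\ge b\sqrt m$ for a constant $b>0$. Since $h\le\sqrt n=o(v)$, the number $N=2Bh$ of sites of each type lies in $[v/4,v/3]$ for large $m$. Hence $\|\mathbf y\|^2\ge Nn\ge m/8$. Also $\ell=1/m+1/n\le3v/m$, so the population is regular.

All covariates have standard deviation $\sqrt{n/m}$. We rescale $\lambda$ so that the penalty in (1) is $\lambda(\omega\sqrt{m/n}\,|\beta|+\sum_g|\gamma_g|)$. Define

$$\mathcal S_\lambda(t)=\operatorname{sgn}(t)(|t|-\lambda)_+,\qquad Z_g=\sum_{j\in g}x_jz_j,\qquad\Delta=\sup_{\lambda\ge0}\frac1n\Big|\sum_gZ_g\mathcal S_\lambda(K_g)\Big|.$$

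Since $0\le K_g\le3k$, we have $\Delta\le n^{-1}\int_0^{3k}|\sum_{g:K_g>t}Z_g|\,dt$. Lemma A.1(i) then gives

$$E\Delta\le3k\sqrt{2m}/n\le5\kappa\sqrt{m/n}.\tag{B.1}$$

**Proposition B.1.** Fix $\kappa$, $b$, and $M\ge1$. There are constants $c_1>0$ and $n_0$, depending only on these three numbers, such that the following holds when $n\ge n_0$. Outside an event of probability $o(1)$, the conditions

$$\Delta\le\kappa\sqrt m,\qquad6\kappa\sqrt m\le|\mathbf z'\mathbf y|\le M\sqrt m\tag{B.2}$$

imply $|D_{\hat S}|\ge|\mathbf z'\mathbf y|-2\Delta+c_1v$ for every minimizer $\hat\lambda$.

*Proof.* All implicit constants depend only on $(\kappa,b,M)$. In particular, they do not depend on $\lambda$ or $n$.

*Step 1: Typical assignments.* With probability $1-o(1)$, the following bounds hold:

- $R^2\le1/2$ and $\max_g|Z_g|\le\sqrt n\log m$.
- $\sum_g|Z_g|\le2v\sqrt n$.
- The sum of $|Z_g|$ over the $2B$ noisy sites with any one value of $K_g$ is at most $4B\sqrt n$.

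The first bound is Lemma A.1(iv). For the others, use Lemma A.1(iii) and work with independent signs. Hoeffding's inequality handles the maximum. For any $J$ sites, the sum of $|Z_g|$ has mean at most $J\sqrt n$. By the bounded differences inequality [16], it exceeds $2J\sqrt n$ with probability at most $e^{-J/2}$. Here $J\ge2B\ge v/(4\sqrt n)\ge b^{3/2}m^{1/4}/4$, so a union bound suffices.

We assume these bounds and (B.2) from now on.

*Step 2: The treatment coefficient.* In the full fit, $\beta_0=0$ and $\gamma_g=\mathcal S_\lambda(K_g-\beta Z_g)/n$. The coefficient $\beta=\beta(\lambda)$ solves

$$\mathbf z'\mathbf y-\frac1n\sum_gZ_g\mathcal S_\lambda(K_g-\beta Z_g)-m\beta\ \in\ \lambda\omega\sqrt{m/n}\;\partial|\beta|.\tag{B.3}$$

Because $\sum_gZ_g^2/n=mR^2$, the left side has slope in $[-m,-m/2]$ as a function of $\beta$. At $\beta=0$ it is within $\Delta$ of $\mathbf z'\mathbf y$. For $\lambda\le2k$, the multiplier on the right is at most $4\kappa\sqrt m$. Thus

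$$|\beta(\lambda)|\le\frac{2(M+1)}{\sqrt m}\ \text{ for all }\lambda,\qquad|\beta(\lambda)|\ge\frac{\kappa}{\sqrt m}\ \text{ for }\lambda\le2k.\tag{B.4}$$

Put $d_g=\beta Z_g$. Then $\max_g|d_g|=O(v^{-1/2}\log m)=o(1)$.

*Step 3: The folds.* Let $\beta_{0,j}$ and $\beta_j$ be the intercept and treatment coefficient in fold $j$. Let $p_j$ be that fold's coefficient for the site $g$ containing $j$, with $p_j=0$ outside the sites. Apply Lemma A.2(ii). Replacing $y_j$ by $y_j-e_j$ changes the left side of (B.3) by at most $2|e_j|$. It follows that

$$\beta_{0,j}=-e_j/m,\qquad|\beta_j-\beta|\le4|e_j|/m,\qquad|p_j|\le(3k+|e_j|)/n+|\beta_j|.$$

Substituting these in $e_j=y_j-\beta_{0,j}-\beta_jz_j-x_jp_j$ gives $|e_j|\le2$ for large $m$. Optimality of $p_j$ within the fold then gives

$$p_j=\frac{\mathcal S_\lambda\{K_g-u_j+\beta_{0,j}x_j-\beta_j(Z_g-x_jz_j)\}}{n-1}=\pi_j(\lambda,d_g)+O\Big(\frac1{n\sqrt m}\Big),$$

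where $\pi_j(\lambda,d)=\mathcal S_\lambda(K_g-u_j-d)/(n-1)$, and $\pi_j=0$ outside the sites. Therefore

$$e_j=y_j-x_j\pi_j(\lambda,d_g)-\beta z_j+O\Big(\frac1m+\frac1{n\sqrt m}\Big).$$

Within a site, the $\pi_j$ are $O(k/n)$ and differ from one another by $O(1/n)$. Hence $\sum_jz_jx_j\pi_j=O\{\sum_g(k|Z_g|/n+1)\}=O(v)$. Now square and sum the $e_j$. Using $\beta\,\mathbf z'\mathbf y=O(1)$, $m\beta^2=O(1)$, and $v\ge b\sqrt m$, we obtain

$$CV(\lambda)=\|\mathbf y\|^2+\sum_gG_g(\lambda,d_g)+O(v/\sqrt m),$$

where $G_g(\lambda,d)=\sum_{j\in g}\{\pi_j(\lambda,d)^2-2u_j\pi_j(\lambda,d)\}$.

*Step 4: Removing the assignment from the CV curve.* For almost every $d\in[-1,1]$,

$$\frac{\partial G_g}{\partial d}=\frac2{n-1}\sum_{j\in g:\ |K_g-u_j-d|>\lambda}(u_j-\pi_j).$$

This derivative is always $O(1)$. For a site that is not noisy it is $O(k/n)$, because $\sum_{j\in g}|u_j|\le3k$. It is also $O(k/n)$ for a noisy site with $|K_g-\lambda|>2$, because the sum then runs over all or none of that site. At most three values of $K_g$ among the noisy sites remain. By Step 1 and (B.4),

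$$\sum_g|G_g(\lambda,d_g)-G_g(\lambda,0)|=O\Big\{\frac1{\sqrt m}\Big(\frac kn\,v\sqrt n+B\sqrt n\Big)\Big\}=O(v/\sqrt m).$$

Let $\Gamma(\lambda)=\sum_gG_g(\lambda,0)$, which is nonrandom. We have shown that, uniformly in $\lambda\ge0$,

$$CV(\lambda)=\|\mathbf y\|^2+\Gamma(\lambda)+O(v/\sqrt m).\tag{B.5}$$

*Step 5: The corner at $\lambda=k$.* We claim that

$$\Gamma(\lambda)-\Gamma(k)\ge\frac{\kappa v}{8\sqrt n}\min(|\lambda-k|,k).\tag{B.6}$$

Write $G_g(\lambda)$ for $G_g(\lambda,0)$. When $\lambda\ge k$, only strong sites have $G_g(\lambda)\ne0$. For such a site, $G_g'(\lambda)=2n\lambda/(n-1)^2\ge2k/n$ on $(k,3k-1)$. For $\lambda\ge3k-1$ we have $G_g(\lambda)\ge0$, since $\pi_j=0$ wherever $u_j=1$. On the other hand,

$$G_g(k)\le\frac{4k^2n}{(n-1)^2}-\frac{6k(2k-1)}{n-1}\le-\frac{k^2}n.$$

Each strong site thus contributes at least $(k/n)\min(\lambda-k,k)$ to $\Gamma(\lambda)-\Gamma(k)$. This proves (B.6) for $\lambda\ge k$.

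Now let $\lambda\le k$. A noisy site with sum $K$ has $(n+K)/2$ entries equal to $1$ and $(n-K)/2$ equal to $-1$. Dropping the squared terms in $G_g$ gives

$$(n-1)G_g(\lambda)\ge n\{\mathcal S_\lambda(K+1)-\mathcal S_\lambda(K-1)\}-K\{\mathcal S_\lambda(K+1)+\mathcal S_\lambda(K-1)\}.$$

Sum over $K=0,2,\dots,k-1$. The first term telescopes to at least $n(k-\lambda)$, and the subtracted terms total at most $k^2(k-\lambda)/2$. The noisy sites of a batch therefore contribute at least $(k-\lambda)/2$ to $\Gamma(\lambda)-\Gamma(k)$.

For tied and strong sites, $\pi_j\ge0$ and so $G_g'(\lambda)\le2K_g/(n-1)$. Together they reduce the batch's contribution by at most

$$\frac{8kh}{n-1}(k-\lambda)\le16\kappa^2(k-\lambda)\le\frac{k-\lambda}4.$$

There are at least $v/(4\sqrt n)$ batches, so (B.6) follows.

*Step 6: The selected set.* Since $CV(\hat\lambda)\le CV(k)$, (B.5) and (B.6) give $|\hat\lambda-k|=O(\sqrt{n/m})=o(1)$. Covariate $g$ is selected exactly when $|K_g-d_g|>\hat\lambda$. So all strong sites are selected, and the only other selected sites are tied ones.

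Let $\varsigma=-\operatorname{sgn}\beta(\hat\lambda)$ and $\xi_g=\varsigma Z_g/\sqrt n$. A tied site is selected exactly when

$$\xi_g>\theta,\qquad\text{where }\ \theta=\frac{\hat\lambda-k}{|\beta(\hat\lambda)|\sqrt n}.$$

By (B.4), $|\theta|\le U$ for a constant $U=U(\kappa,b,M)$. With $\Lambda(\theta)=\sum_{g\text{ tied}}\xi_g1\{\xi_g>\theta\}$, we have

$$D_{\hat S}=\mathbf z'\mathbf y-\frac{3k}n\sum_{g\text{ strong}}Z_g-\varsigma\frac k{\sqrt n}\Lambda(\theta).\tag{B.7}$$

The middle term is at most $3\Delta/2$ in absolute value, as is seen by taking $\lambda=k$ in the definition of $\Delta$. By Step 2, $-\varsigma$ is the sign of $\mathbf z'\mathbf y$.

The function $\Lambda$ is nondecreasing for $\theta\le0$ and nonincreasing for $\theta\ge0$. It therefore suffices to bound four sums from below, one for each choice of $\varsigma=\pm1$ and $\theta=\pm U$. Under independent signs, each sum has $N$ independent and identically distributed terms, which are sub-Gaussian uniformly in $n$. As $n\to\infty$, their mean tends to $\phi(U)$, where $\phi$ is the standard normal density. Choose $n_0$ so that the mean is at least $\phi(U)/2$ for all $n\ge n_0$.

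Sub-Gaussian concentration and Lemma A.1(iii) show that all four sums exceed $N\phi(U)/4$ with probability $1-o(1)$. Equation (B.7) now proves the proposition, with $c_1=\kappa\phi(U)/32$. ∎

**Proof of Theorem 2.** Let $\zeta=\mathbf z'\mathbf y/\|\mathbf y\|$, which is asymptotically standard normal. Because $m/8\le\|\mathbf y\|^2\le m$, the second condition in (B.2) holds whenever $17\kappa\le|\zeta|\le M$. By (B.1), the first fails with probability at most $5/\sqrt n$.

For (c), take $b=1$. Choose $\kappa$ small and $M$ large, and then require $n$ to be large enough that Proposition B.1 applies and (B.2) holds with probability at least $1-\epsilon-o(1)$. The bound $v\le cm$ ensures this for small $c$. Under (B.2) we have $|\mathbf z'\mathbf y|\ge2\Delta$, so $|D_{\hat S}|\ge c_1v$. Now apply (3), reducing $c$ if necessary.

For (b), apply (c) with $\epsilon=1/i$ and constant $c^{(i)}$. For all $m$ beyond some $m_i$, we have $v\le c^{(i)}m$ and $c^{(i)}v/\sqrt m\ge i$, and the probability in (c) is at least $1-2/i$. Take the $m_i$ increasing, and use the $i$th population when $m_i\le m<m_{i+1}$.

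For (a), let $q$ be the upper $\alpha/2$ normal quantile and take $\kappa\le\min(1/8,q/34)$. Here $n\to\infty$, so $\Delta=o_p(\sqrt m)$. For each $M$, Proposition B.1 and (3) give

$$|t_{\hat S}|\ge|\zeta|+c_1(M)\,b-o_p(1)\quad\text{on }\{q/2\le|\zeta|\le M\}.$$

Use $M=q+1$ when $|\zeta|\le q+1$, and arbitrarily large $M$ otherwise. The rejection probability then has limit inferior at least

$$\Pr\big[|N(0,1)|>\max\{q/2,\ q-c_1(q+1)\,b\}\big]>\alpha.$$

Finally, let $v=o(m)$ and let $S$ be nonrandom. The vector $(\mathbf I-\mathbf P_S)\mathbf y$ has entries bounded by 2. Its squared norm is at least $m/8-\sum_gK_g^2/n\ge m/16$ for large $m$. Taking $S=F$ gives (C4). Since $R^2=o_p(1)$, Lemma A.1(ii) and (2) give $t_S\xrightarrow{d}N(0,1)$. ∎

## Appendix C. Proof of Theorem 3

*Step 1: The population.* Put $s=v-3$ and $n=4\lfloor(m-1)/\{4(s+2)\}\rfloor$. Form blocks $0,1,\dots,s+1$ of $n$ clusters each. Within blocks, $\mathbf y$ repeats the pattern $(1,1,-1,-1)$, and a vector $\mathbf a$ repeats $(1,-1,1,-1)$. Between 1 and $4(s+2)$ clusters are left over, and these have $y_j=a_j=1$. Call one of them $o$, with indicator vector $\mathbf 1_o$.

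For $0\le i\le s$, let $\mathbf w_i$ equal $\mathbf y$ on block $i$ and zero elsewhere. Let $\mathbf w_{s+1}$ equal $2\mathbf y$ on block $s+1$ and zero elsewhere. These vectors are orthogonal to each other, to $\mathbf 1$, and to $\mathbf a$. For a small $\delta=\delta_m>0$ chosen below, the covariates are

$$\mathbf x_*=\mathbf a,\qquad\mathbf x_0=\mathbf a+\delta\mathbf w_0+\sqrt\delta\,\mathbf 1_o,\qquad\mathbf x_i=\mathbf a+\delta\mathbf w_i\quad(1\le i\le s+1).$$

Set $\theta_i=\delta\gamma_i$ and $\rho=\gamma_*+\sum_i\gamma_i$, and rename $2\lambda\sigma_*/\delta$ as $\lambda$. The fitted vector in (1) becomes

$$\beta_0\mathbf 1+\beta\mathbf z+\rho\mathbf a+\sum_i\theta_i\mathbf w_i+\delta^{-1/2}\theta_0\mathbf 1_o,$$

and the penalty becomes

$$\frac\lambda2\Big\{\Big|\sum_i\theta_i-\delta\rho\Big|+\sum_i\frac{\sigma_i}{\sigma_*}|\theta_i|+\frac{\delta\omega}{\sigma_*}|\beta|\Big\}.\tag{C.1}$$

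Write $Z_i=\mathbf z'\mathbf w_i$. By Lemma A.1(ii) and the Cramér–Wold device, $(Z_0,\dots,Z_s)/\sqrt n$ converges to a standard normal vector. We may therefore restrict attention to assignments for which $Z_0,\dots,Z_s$ are distinct, and $|\mathbf z'\mathbf a|$ and all $|Z_i|$ are at most $m^{2/3}$. The terms $o(\cdot)$ below are uniform over these assignments and over folds, as $m\to\infty$ with $s$ fixed.

*Step 2: Two limiting problems.* Delete cluster $o$, and possibly one other cluster. Regress $\mathbf y$ on $\mathbf 1$, $\mathbf z$, $\mathbf a$, and the $\mathbf w_i$, with penalty $(\lambda/2)(|\sum_i\theta_i|+\sum_i|\theta_i|)$. Call this problem *open* if $\theta_0$ is free and *closed* if $\theta_0$ is fixed at zero. We consider $0\le\lambda\le3n/2$.

First impose $\theta_i\ge0$, so that the penalty is $\lambda\sum_i\theta_i$. The Gram matrix divided by $m$ tends to a positive diagonal matrix. The inner products of $\mathbf y$ with $\mathbf 1$, $\mathbf z$, and $\mathbf a$ are $o(m)$. By strong convexity, uniformly in $\lambda$,

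$$\beta_0,\beta,\rho=o(1),\qquad\theta_{s+1}=\frac{2-\lambda/n}4+o(1),\qquad\theta_i=(1-\lambda/n)_++o(1)\tag{C.2}$$

for each free $i\le s$. Let $\tilde{\mathbf r}$ be the training residual. If a free $\theta_i$ is zero, then $\mathbf w_i'\tilde{\mathbf r}=n+o(n)$, and this value lies in $(0,\lambda]$. Because $\sum_i\theta_i>0$, the original penalty has subdifferential $[0,\lambda]$ in such a coordinate. The nonnegative solution therefore also solves the unrestricted problem.

Each solution is continuous and piecewise linear in $\lambda$. Differentiating the normal equations on a linear piece shows that $\beta_0$, $\beta$, and $\rho$ have derivatives $o(1/m)$. Each positive $\theta_i$ has derivative $-\|\mathbf w_i\|^{-2}+o(1/m)$.

Let $e_j^0$ be the prediction error at $j$ from the closed problem with $o$ and $j$ deleted, where $j=o$ is allowed. Put $CV^0=\sum_j(e_j^0)^2$. For $\lambda\in[n/2,3n/2]$, every cluster has $1/4-o(1)\le y_je_j^0\le1+o(1)$. The derivative of $y_je_j^0$ is at least $-o(1/m)$ for every cluster, and equals $1/(2n)+o(1/m)$ in block $s+1$. Hence

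$$\frac{d}{d\lambda}CV^0(\lambda)\ge\frac14-o(1)\quad\text{almost everywhere on }[n/2,3n/2].\tag{C.3}$$

*Step 3: The entry point of $\mathbf x_0$.* In the open problem with only $o$ deleted, exact orthogonality gives

$$\theta_i=\{n-\beta(\lambda)Z_i-\lambda\}_+/n,\qquad0\le i\le s.\tag{C.4}$$

The function $n-\beta(\lambda)Z_0-\lambda$ has slope $-1+o(1)$, so it has a unique zero $\lambda_*=n+o(n)$. For $\lambda<\lambda_*$, we have $\theta_0>0$. For $\lambda\ge\lambda_*$, the open and closed solutions coincide. For $\lambda>\lambda_*$, we also have $0<\mathbf w_0'\tilde{\mathbf r}<\lambda$.

Let $\beta_*=\beta(\lambda_*)$. If $\beta_*=0$, then $\lambda_*=n$, and $\tilde{\mathbf r}$ is the residual from regressing $\mathbf y-\mathbf w_{s+1}/4$ on $\mathbf 1$ and $\mathbf a$ without cluster $o$. This vector is nonrandom, centered, and bounded, with squared norm of order $m$. The normal equation for $\beta$ makes it orthogonal to $\mathbf z$, which has probability $o(1)$ by Lemma A.1(ii). We discard these assignments as well.

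*Step 4: CV chooses the entry point.* Fix a large $m$ and a retained assignment, and let $\delta\to0$.

In fold $o$, the objective converges to that of the open problem. In the full fit and the other folds, use $\delta^{-1/2}\theta_0$ as the parameter in place of $\theta_0$. In the limit it is an unpenalized coefficient on $\mathbf 1_o$, so it absorbs cluster $o$ and leaves the closed problem. All limiting objectives are strongly convex. The solutions thus converge uniformly for $\lambda\in[0,3n/2]$.

We also need exact zeros. Consider $\theta_0$ in fold $o$, or $\theta_i$ with $1\le i\le s$ in the full fit. By (C.1), a nonzero value requires $\mathbf w_i'\tilde{\mathbf r}=(\lambda/2)(1\pm\sigma_i/\sigma_*)$, which tends to $\lambda$ or to 0. So the coefficient is exactly zero for small $\delta$ whenever the limiting inner product lies strictly between 0 and $\lambda$.

Fix a small $\iota>0$ and consider three ranges.

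1. On $[0,\lambda_*-\iota]$, the coefficient $\theta_0$ in fold $o$ is bounded away from zero. The prediction at $o$ has order $\delta^{-1/2}$, so $CV\to\infty$ uniformly.
2. On $[\lambda_*+\iota/2,\,3n/2]$, that coefficient is exactly zero for small $\delta$. Hence $CV\to CV^0$ uniformly.
3. For $\lambda\ge3n/2$, Lemma A.2(i) gives $CV(\lambda)\ge L(3n/2)$. By (C.2), the limit of $L(3n/2)$ is $CV^0(3n/2)+o(m)$. By (C.3), this exceeds $CV^0(\lambda_*+\iota/2)$.

Since $CV^0$ is strictly increasing on the second range, every minimizer lies within $\iota$ of $\lambda_*$ for small $\delta$. Thus $\hat\lambda\to\lambda_*$.

*Step 5: The refit.* At $\lambda_*$, equation (C.4) gives $\theta_i=\{\beta_*(Z_0-Z_i)\}_+/n$. By Step 4, for small $\delta$ and $1\le i\le s$, covariate $i$ is selected exactly when $\beta_*Z_i<\beta_*Z_0$. Covariate $s+1$ is selected. So is $\mathbf x_*$, whose coefficient is $\rho-\sum_i\theta_i/\delta$.

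The selected covariates and the intercept therefore span $\mathbf 1$, $\mathbf a$, and the selected $\mathbf w_i$ with $i\ge1$. If $\mathbf x_0$ is selected, it adds the vector $\mathbf 1_o+\sqrt\delta\,\mathbf w_0$, which tends to $\mathbf 1_o$. The remaining $\mathbf w_i$, including $\mathbf w_0$, are orthogonal to the limiting span. The leftover clusters contribute $o(\sqrt m)$ to $D_{\hat S}$, because their outcome vector has bounded support and norm, and the projection of $\mathbf z$ onto that span has norm $o(\sqrt m)$.

There are finitely many assignments for each $m$, so one $\delta_m$ serves for all retained assignments. We also take $\delta_m\le m^{-2}$, which gives the stated bounds on the covariates and makes the leverage of $o$ tend to one. With $\xi_i=Z_i/\sqrt n$, we obtain

$$\frac{|D_{\hat S}|}{\sqrt n}\ge\Xi_s-o(1),\qquad\Xi_s=\min_{\varsigma=\pm1}\sum_{i=0}^s\varsigma\xi_i\,1\{\varsigma\xi_i\ge\varsigma\xi_0\}.$$

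As $m\to\infty$, $\Xi_s$ converges in distribution to the same function of independent standard normal variables. For those variables, the law of large numbers gives $\Xi_s/s\to\phi(\xi_0)>0$ almost surely as $s\to\infty$. Hence there are $c_2>0$ and $s_0$, depending only on $\epsilon$, such that $\liminf_m\Pr(\Xi_s>c_2s)\ge1-\epsilon$ for every $s\ge s_0$. On this event, (3) gives

$$|t_{\hat S}|\ge\frac{c_2s}{\sqrt{s+2}}-o(1).$$

Since $v=s+3$, this proves the theorem. ∎
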